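\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Two-Point Proof of the Legendre-Graph Normal Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A potential $\psi$ on a manifold $Q$ ties primal to dual coordinates through its Legendre graph $\{p=d\psi(q)\}\subset T^*Q$. Fong, Tanaka and Aihara proved that a symplectomorphism carries all Legendre graphs to Legendre graphs if and only if it factors into a cotangent lift and an exact fibre translation. They also proved that Hamiltonians affine in the momentum generate maps of this kind. We give shorter proofs of both statements in their full generality.

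The geometric step uses one observation: a covector, and the zero covector at any other base point, lie on a common Legendre graph. This forces the map to preserve fibres, with no analysis of tangent planes or Hessians. The dynamical step reads the Hamiltonian flow off a scalar transport equation.
\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Symplectic Geometry, Legendre Duality, Cotangent Lifts, Hamiltonian Mechanics, Reservoir Computing

\section{Introduction}

In an exponential family, the expectation parameter $p$ is obtained from the natural parameter $q$ by differentiating a potential \cite{amari2000}. A recurrent model that stores the pair $(q,p)$ respects this duality if its update takes every set
\[
L_\psi=\{(q,d\psi(q)):q\in Q\}\subset T^*Q
\]
to another set of the same kind. Fong, Tanaka and Aihara \cite{fong2025} classified the symplectic updates with this property. Their normal form is
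\[
\tau_{d\chi}\circ f^\sharp ,
\]
where $f^\sharp$ is the cotangent lift of a diffeomorphism $f$ of $Q$ and $\tau_{d\chi}$ adds an exact form to the momentum.

The hypothesis of this classification concerns graphs, whereas its conclusion describes a map that acts fibre by fibre. The difficulty therefore lies in one question:

\begin{center}
\textit{Why must a map that preserves graphs also preserve fibres?}
\end{center}

Our answer uses only injectivity. Normalize the map so that it fixes the zero section pointwise. If it moved a covector into the fibre over a different point $x$, then a graph through that covector and through $(x,0)$ would acquire two points over $x$. Its image would not be a graph. The proof thus has two stages:
\[
\boxed{\{\text{graphs preserved}\}\xrightarrow{\ \text{injectivity}\ }\{\text{fibres preserved}\}}
\xrightarrow{\ \text{symplecticity}\ }\{\text{normal form}\}.
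\]
The main simplification is in the boxed stage. The second stage is classical, and after the normalization it takes one comparison of coefficients.

\subsection{Related Work}

The theorems proved here are due to \cite{fong2025}. That paper calls two statements its main theorem: the Legendre-graph normal form (Theorem~4.4 there) and its realization by reservoir updates (Theorem~5.3, which rests on Theorem~5.1). We prove both.

The only earlier proof of the classification known to us is the original one, which is infinitesimal \cite[Lemma~4.2]{fong2025}. It passes from global graphs to germs, and parametrizes the tangent planes of these germs by Hessians $S$. It deduces that $A+BS$ is invertible for every symmetric $S$, where $A$ and $B$ are the Jacobian blocks of the base component of the map. It then constructs a symmetric $S$ that violates this unless $B=0$, and concludes that the base component is constant on fibres. The two-point argument replaces this whole sequence. We keep two devices from that proof: reading the translation off the image of the zero section, and comparing the $dq\wedge dp$ coefficients.

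It is well known that a symplectomorphism of $T^*Q$ covering the identity is a translation by a closed form. Marrero and Padr\'on give a proof, and reduce to this case by dividing off a cotangent lift, as we do \cite[Propositions~2.1 and~2.2]{marrero2018}. In their work, preservation of fibres is an assumption. Locating a base point by means of test functions of small support is also an old idea, familiar from the support maps of separating operators \cite{araujo2000}.

For the Hamiltonian statement, \cite{fong2025} pulls the momentum back along the base flow, applies the variational equation for the Jacobian, integrates, and transforms back. We use instead the classical method of characteristics for the Hamilton--Jacobi equation \cite[Section~3.2]{evans2010}. All these references are given for credit; our proofs invoke none of their results.

\subsection{Contributions}

Our contribution is the shorter argument, which is arranged as follows.
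\begin{itemize}
\item In Section~\ref{sec:graphs}, we fix notation and record how lifts and translations act on graphs.
\item In Section~\ref{sec:normal}, we give the two-point argument. It yields the normal forms for closed graphs and for Legendre graphs \cite[Theorems~4.3 and~4.4]{fong2025}.
\item In Section~\ref{sec:hamiltonian}, we derive the Hamiltonian realization \cite[Theorems~5.1 and~5.3]{fong2025} by transporting a potential. The same computation shows that the flow exists for all time.
\end{itemize}
Repeated indices are summed. Maps and forms are smooth unless we say otherwise.

\section{Legendre graphs, lifts and translations}
\label{sec:graphs}

This section sets up the objects at the two ends of the diagram. The material is standard; see for instance \cite{cannas2001}.

Let $Q$ be a smooth manifold, not necessarily compact or connected, and let $\pi:T^*Q\to Q$ be the projection. The tautological form is $\alpha_{(q,p)}=p\circ D\pi=p_i\,dq^i$, and the symplectic form is $\omega=-d\alpha=dq^i\wedge dp_i$.

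\begin{definition}
The \textbf{graph} of a $1$-form $\sigma$ on $Q$ is $\Gamma_\sigma=\{(q,\sigma(q)):q\in Q\}$. The \textbf{Legendre graph} of a potential $\psi:Q\to\mathbb R$ is $L_\psi=\Gamma_{d\psi}$. In particular, $L_0=\Gamma_0$ is the zero section.
\end{definition}

Every $(q,p)\in T^*Q$ lies on some $L_\psi$, with $\psi$ supported in any prescribed neighbourhood of $q$. Indeed, in a chart at $q$, take the linear function with differential $p$ and multiply it by a bump function equal to $1$ near $q$. In particular, given a point $x\ne q$, we can arrange that
\begin{equation}\label{eq:two}
d\psi(q)=p,\qquad d\psi(x)=0.
\end{equation}

\begin{definition}
The \textbf{cotangent lift} of a diffeomorphism $f:Q\to Q$ and the \textbf{fibre translation} by a $1$-form $\beta$ are
\[
f^\sharp(q,p)=\bigl(f(q),\,p\circ Df(q)^{-1}\bigr),\qquad
\tau_\beta(q,p)=\bigl(q,\,p+\beta(q)\bigr).
\]
\end{definition}

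Both maps are diffeomorphisms that permute the fibres. Substitution gives $(f^\sharp)^*\alpha=\alpha$ and $\tau_\beta^*\alpha=\alpha+\pi^*\beta$, so $\tau_\beta\circ f^\sharp$ is symplectic whenever $\beta$ is closed. The definitions also give
\begin{equation}\label{eq:graphs}
(\tau_\beta\circ f^\sharp)(\Gamma_\sigma)=\Gamma_{(f^{-1})^*\sigma+\beta},
\end{equation}
and, by the chain rule,
\begin{equation}\label{eq:points}
(\tau_{d\chi}\circ f^\sharp)\bigl(q,d\psi(q)\bigr)
=\bigl(f(q),\,d(\psi\circ f^{-1}+\chi)(f(q))\bigr).
\end{equation}

\section{Symplectomorphisms that preserve graphs}
\label{sec:normal}

We now carry out both stages of the diagram. They are contained in a single lemma.

\begin{definition}\label{def:preserve}
A diffeomorphism $F$ of $T^*Q$ is \textbf{Legendre preserving} if for every potential $\psi$ there is a potential $\psi'$ with $F(L_\psi)=L_{\psi'}$.
\end{definition}

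This is the property called preservation of Legendre type structure in \cite{fong2025}. Nothing is assumed about the action of $F^{-1}$ on graphs.

\begin{lemma}[Two-point lemma]\label{lem:two}
Let $F$ be a symplectomorphism of $T^*Q$ with $F(\Gamma_0)=\Gamma_\beta$ for a closed $1$-form $\beta$. Suppose that every image $F(L_\psi)$ meets each fibre at most once. Then $F=\tau_\beta\circ f^\sharp$ for a diffeomorphism $f$ of $Q$.
\end{lemma}

\begin{proof}
The map $F$ restricts to a diffeomorphism $\Gamma_0\to\Gamma_\beta$, and $\pi$ identifies both graphs with $Q$. Hence $F(q,0)=(f(q),\beta(f(q)))$ for a diffeomorphism $f$ of $Q$. The symplectomorphism
\[
G=(\tau_\beta\circ f^\sharp)^{-1}\circ F
\]
therefore fixes $\Gamma_0$ pointwise. Since $\tau_\beta\circ f^\sharp$ permutes the fibres, every $G(L_\psi)$ still meets each fibre at most once. We show that $G$ is the identity.

Suppose that $G(q,p)$ lies over a point $x\neq q$. By \eqref{eq:two}, some $L_\psi$ contains both $(q,p)$ and $(x,0)$. Their images $G(q,p)$ and $G(x,0)=(x,0)$ are distinct, because $G$ is injective. So $G(L_\psi)$ has two points over $x$, a contradiction.

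Thus $G(q,p)=(q,P(q,p))$. Over any chart of $Q$, the identity $G^*\omega=\omega$ reads
\[
dq^i\wedge dP_i=dq^i\wedge dp_i .
\]
The coefficients of $dq^i\wedge dp_j$ give $\partial P_i/\partial p_j=\delta_{ij}$. Since $P(q,0)=0$, it follows that $P(q,p)=p$.
\end{proof}

\begin{theorem}[Normal form for closed graphs]\label{thm:closed}
A symplectomorphism $F$ of $T^*Q$ takes all graphs of closed $1$-forms to graphs of closed $1$-forms if and only if $F=\tau_\beta\circ f^\sharp$, with $f$ a diffeomorphism of $Q$ and $\beta$ closed.
\end{theorem}

\begin{proof}
\textbf{($\Leftarrow$)} In \eqref{eq:graphs}, the form $(f^{-1})^*\sigma+\beta$ is closed when $\sigma$ and $\beta$ are.

\textbf{($\Rightarrow$)} By hypothesis $F(\Gamma_0)=\Gamma_\beta$ with $\beta$ closed, and each $F(L_\psi)$ is a graph. Apply Lemma~\ref{lem:two}.
\end{proof}

\begin{theorem}[Normal form for Legendre graphs]\label{thm:legendre}
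A symplectomorphism $F$ of $T^*Q$ is Legendre preserving if and only if
\[
F=\tau_{d\chi}\circ f^\sharp
\]
with $f$ a diffeomorphism of $Q$ and $\chi\in C^\infty(Q)$. Such a map satisfies $F(L_\psi)=L_{\psi\circ f^{-1}+\chi}$ for every $\psi$.
\end{theorem}

\begin{proof}
\textbf{($\Leftarrow$)} Letting $q$ range over $Q$ in \eqref{eq:points} gives $F(L_\psi)=L_{\psi\circ f^{-1}+\chi}$.

\textbf{($\Rightarrow$)} By hypothesis $F(L_0)=L_\chi$ for some $\chi$, and each $F(L_\psi)$ is a graph. Apply Lemma~\ref{lem:two} with $\beta=d\chi$.
\end{proof}

\begin{remark}[Where the saving comes from]
A graph is transverse to the fibres, and it meets each fibre once. The proof in \cite{fong2025} uses the first property. Ours uses the second, which can be tested without differentiating $F$. The auxiliary Lemma~4.2 of \cite{fong2025}, whose hypothesis concerns only germs of graphs, is neither needed nor reproved here.
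\end{remark}

\begin{remark}[Potentials of class $C^2$]
Theorem~\ref{thm:legendre} is unchanged if $\psi$ and $\psi'$ in Definition~\ref{def:preserve} range over $C^2$ functions. Equation~\eqref{eq:points} still holds for such $\psi$. Conversely, suppose that $F(L_0)=L_\chi$ with $\chi\in C^2$. The smooth map $f(q)=\pi(F(q,0))$ has the $C^1$ inverse $x\mapsto\pi(F^{-1}(x,d\chi(x)))$, so it is a smooth diffeomorphism by the inverse function theorem. Then $(x,d\chi(x))=F(f^{-1}(x),0)$ shows that $\chi$ is smooth, and Lemma~\ref{lem:two} applies.
\end{remark}

\section{Hamiltonian realization by transport of potentials}
\label{sec:hamiltonian}

It remains to produce the normal form from a Hamiltonian. Every covector is the differential of a potential at its base point, so it suffices to follow the evolution of potentials.

\begin{theorem}[Hamiltonians affine in the momentum]\label{thm:flow}
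Let $A$ be a complete vector field on $Q$ with flow $f_t$, and let $V\in C^\infty(Q)$. The flow $\phi_t$ of the Hamiltonian $H(q,p)=\langle p,A(q)\rangle+V(q)$ exists for all $t\in\mathbb R$ and is given by
\[
\phi_t=\tau_{d\chi_t}\circ f_t^\sharp,\qquad
\chi_t=-\int_0^t V\circ f_s\circ f_t^{-1}\,ds .
\]
In particular, each $\phi_t$ is a Legendre preserving symplectomorphism.
\end{theorem}

\begin{proof}
Given $(q_0,p_0)$, choose $\psi$ with $d\psi(q_0)=p_0$, and set $\psi_t=\psi\circ f_t^{-1}+\chi_t$. Then $\psi_t\circ f_t=\psi-\int_0^tV\circ f_s\,ds$. Differentiating in $t$, and using that $f_t$ is onto, gives the transport equation
\begin{equation}\label{eq:transport}
\partial_t\psi_t+A^j\partial_j\psi_t+V=0,\qquad \partial_j=\partial/\partial q^j .
\end{equation}
Put $q(t)=f_t(q_0)$ and $p(t)=d\psi_t(q(t))$. Then $\dot q^i=A^i=\partial H/\partial p_i$. By the chain rule and the $q^i$-derivative of \eqref{eq:transport},
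\[
\dot p_i=\partial_t\partial_i\psi_t+A^j\partial_j\partial_i\psi_t
=-p_j\,\partial_iA^j-\partial_iV=-\frac{\partial H}{\partial q^i}.
\]
So $(q(t),p(t))$, which is defined for all $t$, is the Hamiltonian trajectory starting at $(q_0,p_0)$. By \eqref{eq:points}, it equals $(\tau_{d\chi_t}\circ f_t^\sharp)(q_0,p_0)$, and $\phi_t(L_\psi)=L_{\psi_t}$ for every $\psi$.
\end{proof}

In a Hamiltonian symplectic reservoir \cite{fong2025}, the input $u$ is held fixed during a step of length $\Delta t>0$. The \textbf{update} is the time-$\Delta t$ map of a Hamiltonian $H(\cdot,\cdot,u)$, which is required to be a symplectomorphism of $T^*Q$ onto itself. We can now recover the reservoir form of the main theorem.

\begin{theorem}[Reservoir updates]\label{thm:reservoir}
Every update generated by a Hamiltonian $H(q,p,u)=\langle p,A(q,u)\rangle+V(q,u)$ has the form $\tau_{d\chi_u}\circ f_u^\sharp$. It carries each $L_\psi$ to $L_{\psi\circ f_u^{-1}+\chi_u}$.
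\end{theorem}

\begin{proof}
Fix $u$. Iterating the update and its inverse extends every trajectory of $H(\cdot,\cdot,u)$ to all times. These trajectories project to the integral curves of $A(\cdot,u)$, so this vector field is complete. Apply Theorem~\ref{thm:flow} with $t=\Delta t$, and then \eqref{eq:points}.
\end{proof}

\begin{remark}[Inputs that vary within a step]
The proof of Theorem~\ref{thm:flow} never uses the group law for $f_t$. It therefore applies to smooth time-dependent data $A_t$ and $V_t$, provided that $A_t$ generates diffeomorphisms $f_t$ of $Q$ with $f_0=\mathrm{id}$. One only replaces $V$ by $V_s$ under the integral sign, and $A,V$ by $A_t,V_t$ elsewhere.
\end{remark}

\end{document}
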